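\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\defeq}{\stackrel{\triangle}{=}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\qed}{\fbox{}}

\begin{document}
\sloppy

\title{A Short Proof of the Stopping Matrix Recursion for Invertible Bloom Lookup Tables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An Invertible Bloom Lookup Table (IBLT) lists its entries by a peeling process, which may stall. For a table with equal subtables and independent uniform cell choices, Yugawa and Wadayama bounded the probability of this failure in terms of the number of stopping matrices. Their central result is a recursive formula for that number. This paper proves the formula, for all matrix sizes, by applying the binomial theorem to $e^x=x+(e^x-x)$. The only preparation is a classical generating function, which we obtain from the product rule for derivatives. No classification of matrices, deletion bijection or count of pivot positions is needed. The failure bound then follows by the original union bound argument, which is included. The generating function also gives an explicit sum and a recursion with three terms.
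\end{abstract}

\section{Introduction}

The Invertible Bloom Lookup Table (IBLT) of Goodrich and Mitzenmacher \cite{IBLT} stores key-value pairs in an array of cells. Its contents are listed by repeatedly removing an entry that is alone in a cell. Applications such as set reconciliation depend on this process reaching the empty table, so the probability that it stalls is a basic design quantity.

The analysis in \cite{IBLT} is asymptotic. Yugawa and Wadayama \cite{YW} gave a finite length analysis based on stopping sets \cite{di}, for equal subtables and independent uniform cell choices. Their Theorem~1 is a recursive formula for the number of stopping matrices, and their Theorem~2 inserts these numbers into a union bound. They prove the formula by classifying matrices according to their {\em pivots}, the ones that are alone in their rows. Kubjas and Skachek \cite[Lemma~1]{KS} use the same decomposition in their study of partial listing. We know of no other written proof of the formula.

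This paper replaces the decomposition by one binomial expansion. The tool is classical: allocations of labelled balls with restricted occupancies are counted by powers of an exponential generating function \cite[Sec.~II.3]{FS}, here $(e^x-x)^\ell$. Related functions count stopping sets of low-density parity-check codes. See, for example, the powers of $e^x-1-x$ in \cite{brad} and of $(1+x)^r-rx$ in \cite{rathi}. Our contribution is only the observation that the recursion of \cite{YW} is the binomial theorem for this generating function. For the union bound step we claim no new idea.

Section~\ref{pre} fixes the model. Section~\ref{upper} proves both theorems of \cite{YW} from the definitions. Section~\ref{further} records two more formulas and checks them on examples.

\section{Preliminaries}
\label{pre}

\subsection{IBLT and its Listing Operation}

We write $[1,n]$ for $\{1,\ldots,n\}$. The table has $k$ subtables of $\ell$ cells each and holds $n$ entries. For $u\in[1,k]$, a hash function $h_u$ assigns each entry to one cell of the $u$-th subtable. A cell records the number of its entries, the exclusive OR of their keys, and the exclusive OR of their values.

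A cell with count one therefore reveals its entry. The operation {\sf ListEntries}$()$ outputs such an entry, deletes it from its $k$ cells, and repeats until no count equals one. A {\em listing failure} occurs if any entry remains at that point.

\subsection{Probabilistic Model}
\label{model}

Let $S^{(\ell,n)}$ be the set of $\ell\times n$ binary matrices with exactly one $1$ in each column. A subtable is described by a member of $S^{(\ell,n)}$ whose $(s,t)$-element is $1$ when entry $t$ goes to cell $s$. The weight of a row, that is, its number of ones, is then the count of the cell. Stacking the $k$ matrices gives the {\em state matrix} $B$.

As in \cite[Sec.~III-B]{YW}, all $\ell^{nk}$ state matrices are equally likely. Equivalently, the $nk$ cell choices are independent and uniform. The probability of a listing failure in this model is denoted by $P_f(\ell,n,k)$.

\section{Upper Bound on Listing Failure Probability}
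\label{upper}

\subsection{Enumeration of Stopping Matrices}

A binary matrix is a {\em stopping matrix} if none of its rows has weight one. Let $z(\ell,n)$ be the number of stopping matrices in $S^{(\ell,n)}$. For empty matrices, this means $z(\ell,0)=1$ for $\ell\ge0$ and $z(0,n)=0$ for $n\ge1$.

\begin{theorem}[Recursive formula \cite{YW}]
\label{thm:rec}
For all $\ell\ge1$ and $n\ge1$,
\begin{equation}\label{recursive}
z(\ell,n)=\ell^n-\sum_{c=1}^{\min(\ell,n)}
c!\binom{\ell}{c}\binom{n}{c}z(\ell-c,n-c).
\end{equation}
\end{theorem}
(Proof)
Put $g(x)\defeq e^x-x$. Its $w$-th derivative at $0$ is $0$ for $w=1$ and $1$ for every other $w\ge0$.

Differentiate the product $g^\ell=g\cdots g$ a total of $n$ times. By the product rule, each differentiation chooses one of the $\ell$ factors, just as each column of a matrix in $S^{(\ell,n)}$ chooses one of the $\ell$ rows. Thus
\[
(g^\ell)^{(n)}(0)
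=\sum_{M\in S^{(\ell,n)}}\ \prod_{s=1}^{\ell}g^{(w_s(M))}(0)
=z(\ell,n),
\]
where $w_s(M)$ is the weight of row $s$. In other words,
\begin{equation}\label{egf}
g(x)^\ell=\sum_{n\ge0}z(\ell,n)\frac{x^n}{n!},
\end{equation}
and this holds for $\ell=0$ as well. Now take the coefficient of $x^n/n!$ in
\[
e^{\ell x}=(x+g(x))^\ell
=\sum_{c=0}^{\ell}\binom{\ell}{c}x^c g(x)^{\ell-c}.
\]
The result is
\[
\ell^n=\sum_{c=0}^{\min(\ell,n)}
\binom{\ell}{c}\frac{n!}{(n-c)!}\,z(\ell-c,n-c).
\]
Isolating the term $c=0$ gives (\ref{recursive}). \hfill\qed

\medskip
For comparison, the argument of \cite{YW} and \cite{KS} partitions $S^{(\ell,n)}$ by the number $c$ of pivots and then needs three facts:
\begin{itemize}
\item The pivots lie in distinct rows and columns and have $c!\binom{\ell}{c}\binom{n}{c}$ candidate placements.
\item Deleting their rows and columns leaves a stopping matrix in $S^{(\ell-c,n-c)}$.
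\item Each pair of a placement and such a stopping matrix comes from exactly one matrix with $c$ pivots.
\end{itemize}
The proof above uses neither the partition nor these facts. The $c$-th term of the expansion does equal the number of matrices with $c$ pivots, but this never has to be shown. The only step involving matrices is the product rule.

\subsection{Listing Failure Probability and its Bound}

The remaining step is the union bound of \cite{YW}. It needs only the halting rule of {\sf ListEntries}$()$, so no characterization of peeling failures has to be quoted.

\begin{theorem}[Upper bound \cite{YW}]
\label{thm:bound}
In the model of Section~\ref{model}, for all $\ell,n,k\ge1$,
\begin{equation}\label{bound}
P_f(\ell,n,k)\le\sum_{i=2}^{n}\binom{n}{i}
\left(\frac{z(\ell,i)}{\ell^i}\right)^k .
\end{equation}
\end{theorem}
(Proof)
If listing fails, the remaining entries give a nonempty set of columns of $B$ that form a stopping matrix. For a fixed set of $i$ columns, the $k$ blocks are independent and uniform on $S^{(\ell,i)}$, a set of size $\ell^i$. These columns therefore form a stopping matrix with probability $(z(\ell,i)/\ell^i)^k$. Summing over the nonempty sets of columns, and using $z(\ell,1)=0$, gives (\ref{bound}). \hfill\qed

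\section{Further Formulas and Numerical Examples}
\label{further}

Two other ways to evaluate the numbers in (\ref{bound}) can be read from (\ref{egf}). The first is the usual inclusion--exclusion sum. The second is an analogue of the classical recursion for set partitions without singleton blocks \cite{comtet}.

\begin{corollary}[Explicit sum and short recursion]
For all $\ell,n\ge1$, with $0^0=1$,
\begin{equation}\label{explicit}
z(\ell,n)=\sum_{c=0}^{\min(\ell,n)}(-1)^c c!
\binom{\ell}{c}\binom{n}{c}(\ell-c)^{n-c}
\end{equation}
and
\begin{multline}\label{three}
z(\ell,n+1)=\ell\,\bigl(z(\ell,n)-z(\ell-1,n)\\
+n\,z(\ell-1,n-1)\bigr).
\end{multline}
\end{corollary}
(Proof)
The binomial theorem and the identity $g'=g-1+x$ give, respectively,
\begin{align*}
g^\ell&=\sum_{c=0}^{\ell}\binom{\ell}{c}(-x)^c e^{(\ell-c)x},\\
(g^\ell)'&=\ell\,\bigl(g^\ell-g^{\ell-1}+xg^{\ell-1}\bigr).
\end{align*}
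Take the coefficient of $x^n/n!$ in each, using (\ref{egf}). \hfill\qed

\medskip
Starting from the boundary values and $z(\ell,1)=0$, formula (\ref{three}) fills a table of $z$ with a constant number of arithmetic operations per entry. The sum in (\ref{recursive}) has $\min(\ell,n)$ terms per entry.

As an example, a stopping matrix in $S^{(3,4)}$ has either one row of weight four or two rows of weight two, so $z(3,4)=3+3\cdot6=21$. Formula (\ref{recursive}) gives $81-24-36-0=21$, and (\ref{explicit}) gives $81-96+36-0=21$. For a larger case, inserting $z(10,9)$, $z(9,9)$ and $z(9,8)$ from \cite[Table~I]{YW} into (\ref{three}) gives
\begin{align*}
z(10,10)&=10\,(7753510-4794633+9\cdot573057)\\
&=81163900,
\end{align*}
which is the value listed there.

\section{Conclusion}

The recursive formula of Yugawa and Wadayama is the binomial expansion of $(x+(e^x-x))^\ell$, read coefficient by coefficient. The product rule identifies the coefficients with numbers of stopping matrices, so the formula follows for all $\ell,n\ge1$ without any analysis of pivots. Together with the union bound, this recovers their finite length estimate for equal subtables and independent uniform cell choices.

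\end{document}
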